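# How Much Can a Wagering Mechanism Earn from Disagreement?

Claude

*Autonomous unpublished manuscript*

Chen, Devanur, Pennock, and Vaughan [2014] showed that the center of a wagering mechanism can profit risklessly on a binary question by keeping the arbitrage created by disagreement. We prove a converse and determine what can be earned when there are many outcomes. We consider deterministic mechanisms that are anonymous, individually rational, incentive compatible, weakly budget balanced, and sybilproof, with predictions of full support. Suppose that such a mechanism on a finite outcome space guarantees a profit proportional to the average squared distance between predictions, in any metric whose square is convex. We show that removing the arbitrage from budget-balanced pairwise bets achieves the same guarantee up to a universal constant. For total variation distance on $m$ outcomes, the best rate is $\Theta(1/\log m)$ if payoffs are continuously differentiable, but $\Theta(1)$ in general, and the constant rate extends to continuous outcomes. Finally, an integral test determines exactly which bounded increasing functions of the Hellinger distance, and of related divergences, can be earned. Each one that can be earned on a binary question can be earned on all outcome spaces at a common rate.

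Additional Key Words and Phrases: Wagering mechanisms; no arbitrage; sybilproofness; large outcome spaces

## 1. INTRODUCTION

In a wagering mechanism, agents submit predictions and wagers once, and a center settles their payoffs when the outcome is known. The weighted score mechanisms of Lambert et al. [2008] do this truthfully and with a balanced budget. Chen et al. [2014] found that these mechanisms offer a riskless gain to an agent whose opponents disagree. For binary questions, they transferred this gain to the center. The resulting mechanisms have seven properties: anonymity, individual rationality, incentive compatibility, no arbitrage, weak budget balance, neutrality, and sybilproofness. They asked for a characterization of all mechanisms with these properties.

We study the part of that question that concerns the center's profit. Is arbitrage the only source of riskless profit, or could a different design earn far more? Must a mechanism be built from a scoring rule? And does the profit survive when the outcome is a tournament bracket, a sentence, or a real number?

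Call a mechanism *admissible* if it is anonymous, individually rational, weakly incentive compatible, weakly budget balanced, and sybilproof. It *earns* a measure of disagreement if its profit in every outcome is at least a constant, the *rate*, times a wager-weighted sum of pairwise disagreements (Definition 2.1). Throughout, mechanisms are deterministic and measurable, and predictions have full support. We prove the following.

1. **Removing arbitrage is optimal up to a constant.** Take a finite outcome space and a metric $d$ whose square is jointly convex. If any admissible mechanism earns $d^2$ at rate $\kappa$, then removing the arbitrage from suitable pairwise bets earns it at rate $\kappa/1300$ (Theorem 4.4).
2. **Smooth mechanisms are limited by scoring rules.** Near consensus, the profit of a continuously differentiable admissible mechanism is bounded by the divergences of fixed bounded scoring rules (Theorem 4.5). As a result, the best rate at which such mechanisms earn squared total variation distance on $m$ outcomes is $\Theta(1/\log m)$ (Corollary 4.6).
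3. **Without smoothness, the loss disappears.** Mechanisms with all seven properties earn squared total variation distance at a constant rate on every outcome space (Theorem 5.2).
4. **An integral test decides what can be earned.** For bounded increasing functions of a class of divergences that includes total variation, Hellinger, and Jensen–Shannon, we give a necessary and sufficient condition for a positive rate (Theorem 5.3). For example, with $H$ the Hellinger distance, a guarantee of order $H^2/\log^\beta(1/H)$ for small $H$ is possible exactly when $\beta>1$.

These results describe attainable profit up to constant factors. They do not list all mechanisms with the seven properties.

### 1.1. Other Related Work

Chun and Shachter [2011] identified the arbitrage available to coalitions under proper scoring rules. Neyman and Roughgarden [2023] studied the associated opinion pool for many outcomes. Section 3 applies the idea of Chen et al. [2014] to bets that need not come from a scoring rule.

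Later wagering mechanisms raise the stakes through clinching auctions [Freeman et al. 2017] or randomization [Chen et al. 2018], or elicit informative wagers at the cost of a bounded deficit [Luo et al. 2026]. Pan et al. [2024] show how restrictive sybilproofness is in allocation problems. These works do not address the largest profit that the center can guarantee.

Several of our tools have antecedents. Hagerty and Rogerson [1987] showed how rigid truthful budget-balanced trade is with two agents and one good. Equation (4) below is the condition for a dually flat Finsler metric in the sense of Shen [2006]. The martingale argument in Corollary 4.6 is of a kind familiar from Pisier [1975], and a related tradeoff between depth and loss appears in market making [Abernethy et al. 2013]. The simplest bet in Section 5 is placed on the Scheffé set used in density estimation [Devroye and Lugosi 2001]. The others use shifted Itakura–Saito scores and correspond to Funk metrics, which are standard examples of dually flat metrics.

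## 2. PRELIMINARIES

We adapt the model of Chen et al. [2014] to general outcomes and then define profit guarantees.

### 2.1. Wagering Mechanisms

The outcome space $\Omega$ is a $\sigma$-finite measure space, and null sets are ignored. The main case is a set of $m\ge2$ outcomes with counting measure. Beliefs and predictions lie in the set $\mathcal P$ of strictly positive probability densities. We write $E_p$ for expectation under $p$, and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$.

Agents are risk neutral and have immutable beliefs. Agent $i$ reports $p_i\in\mathcal P$ and wagers $w_i>0$, and $W=\sum_iw_i$. For each number of agents, a mechanism specifies net payoffs $\Pi_i(\mathbf p,\mathbf w,\omega)\ge-w_i$, measurable in the predictions and the outcome. The center's *profit* is $-\sum_i\Pi_i$.

### 2.2. Properties of Wagering Mechanisms

The seven properties are as follows.

(a) **Anonymity:** Permuting the agents permutes their payoffs.

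(b) **Individual rationality:** A truthful agent always has a nonnegative expected payoff. We call this expected payoff her *gain*.

(c) **Incentive compatibility:** When there are at least two agents, the truth uniquely maximizes an agent's expected payoff, whatever the others report. The *weak* version drops uniqueness.

(d) **No arbitrage:** If an agent's payoff is nonnegative in every outcome, then it is zero in every outcome.

(e) **Weak budget balance:** The profit is never negative.

(f) **Neutrality:** Payoffs are invariant under measure-preserving relabelings of the outcomes.

(g) **Sybilproofness:** An agent who divides her wager among several identities, with arbitrary reports, expects no more in total than she can obtain under one identity.

Thus an admissible mechanism satisfies (a), (b), weak (c), (e), and (g).

### 2.3. Proper Scoring Rules

Let $\Omega$ be finite. Let $G$ be a continuous convex function on the simplex that is differentiable on $\mathcal P$. Its divergence is
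$$D(p,q)=G(p)-G(q)-\nabla G(q)\cdot(p-q).$$
With $e_\omega$ the point mass at $\omega$, the scoring rule $s_\omega(p)=1-D(e_\omega,p)$ satisfies $E_p[s(p)-s(q)]=D(p,q)$, and so is proper [Savage 1971]. If $D\le1$, its values lie in $[0,1]$.

We will use the rule $s^m$ generated by
$$G^m(p)=\frac{1}{4\ln(m+1)}\sum_\omega\Big(p_\omega+\frac1m\Big)\ln\Big(p_\omega+\frac1m\Big).$$
Pinsker's inequality and the bound $(p_\omega+1/m)/(q_\omega+1/m)\le m+1$ give
$$\frac{\mathrm{TV}(p,q)^2}{4\ln(m+1)}\le D^m(p,q)\le\frac12. \tag{1}$$

### 2.4. Profit Guarantees

**Definition 2.1.** Let $\Delta$ be a symmetric nonnegative function on $\mathcal P^2$. A mechanism *earns $\Delta$ at rate $\kappa$* if, for all predictions, wagers, and outcomes, its profit is at least
$$\frac{\kappa}{W^2}\sum_{i,j,k\text{ distinct}}w_iw_jw_k\,\Delta(p_j,p_k).$$

With many small wagers, this is about $\kappa W$ times the average disagreement between two agents. Nothing is required when there are only two agents, a case in which the $f$-norm mechanisms of Chen et al. also make no profit. Their Brier mechanism earns $(p-q)^2$ at rate $1/2$ on a binary question.

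## 3. REMOVING ARBITRAGE FROM PAIRWISE BETS

A weighted score mechanism is a sum of bets $s(p_i)-s(p_j)$ between pairs of agents. We first show that arbitrage can be removed from a wider class of pairwise bets.

**Definition 3.1.** A *bet* assigns to $p,q\in\mathcal P$ a payoff function $\pi(p,q)$ on $\Omega$, with gain $U(p,q)=E_p\pi(p,q)$, such that:

- (B1) $\pi(p,q)=-\pi(q,p)$ and $|\pi|\le1/2$.
- (B2) The *regret* $U(r,q)-E_r\pi(p,q)$ is positive whenever $r\ne p$.
- (B3) For fixed $p$ and $q$, if the regret tends to zero along beliefs $r_k$, then $E_{r_k}\pi(p,q)\to U(p,q)$.

Since $\pi(q,q)=0$, we have $U\ge0$. By (1), $\pi^m(p,q)=s^m(p)-s^m(q)$ is a bet. Given any bet $\pi$, define the mechanism $\mathcal M_\pi$ by
$$\Pi_i=\frac{w_i}{W}\Big(\sum_{j\ne i}w_j\pi(p_i,p_j)-F_i\Big),\qquad F_i=\inf_{r\in\mathcal P}\sum_{j\ne i}w_jU(r,p_j). \tag{2}$$
For a difference of scores on a binary question, this is the mechanism of Chen et al. [2014, Lemma 5.5].

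**THEOREM 3.2.** *For every bet $\pi$, the mechanism $\mathcal M_\pi$ satisfies (a)–(e) and (g), and it is neutral if $\pi$ is. Its profit is $\sum_iw_iF_i/W$ in every outcome. It earns*
$$J(p,q)=\inf_r\,[U(r,p)+U(r,q)]$$
*at rate $1/2$.*

PROOF. We have $0\le F_i\le W/2$, so $\Pi_i\ge-w_i$. Anonymity and neutrality are immediate. The fee $F_i$ does not depend on $p_i$, so (B2) gives incentive compatibility. Taking $r=p_i$ in the infimum gives individual rationality. The bets cancel in pairs, which gives the profit formula and weak budget balance.

Suppose that agent $i$ splits her wager. The bets among her identities cancel. Each identity's fee is at least $F_i$, since its infimum contains additional nonnegative terms. No identity does better against the other agents than it would by reporting the truth. This proves sybilproofness.

For no arbitrage, suppose that $Y=\sum_{j\ne i}w_j\pi(p_i,p_j)\ge F_i$ in every outcome. Let $r_k$ approach the infimum in (2). Then
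$$F_i\le E_{r_k}Y\le\sum_{j\ne i}w_jU(r_k,p_j)\to F_i.$$
The regret against each opponent therefore tends to zero, and (B3) gives $E_{p_i}Y=F_i$. As $p_i$ is positive, $Y=F_i$ in every outcome.

Finally, for every $r$,
$$\sum_{j,k\ne i}w_jw_kJ(p_j,p_k)\le2W\sum_{j\ne i}w_jU(r,p_j).$$
Taking the infimum and summing over $i$ with weights $w_i$ gives the rate. □

## 4. ARBITRAGE ACCOUNTS FOR THE CENTER'S PROFIT

We now start from an arbitrary admissible mechanism on a finite outcome space. Sybilproofness converts its profit into gains in a two-agent wager. From the behavior of that wager near agreement, we extract a transfer that is exactly budget balanced.

### 4.1. Reduction to Two Agents

Fix the wagers of two agents. Let $U(p,q)$ and $V(p,q)$ be their gains when agent 1 believes $p$ and agent 2 believes $q$, and let $S=U+V$. Each gain is nonnegative and at most the other agent's wager.

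**LEMMA 4.1.** *For $t\ge0$, whenever the arguments are valid predictions,*
$$U(p+t(p-q),q)\ge U(p,q)+tS(p,q),\qquad V(p,q+t(q-p))\ge V(p,q)+tS(p,q). \tag{3}$$

PROOF. At reports $(p,q)$, weak budget balance gives $E_q\Pi_1\le-V(p,q)$. An agent who believes $p+t(p-q)$ and reports $p$ thus expects at least $(1+t)U(p,q)+tV(p,q)$. Incentive compatibility gives the first inequality, and the second is symmetric. □

**LEMMA 4.2.** *Suppose that an admissible mechanism earns $\Delta$ at rate $\kappa$, and let $n\ge3$. With wagers $n-1$ and $1$, we have $U(2p-q,q)\ge\frac{4\kappa}{9}\Delta(p,q)$ whenever $2p-q\in\mathcal P$.*

PROOF. Let agent 1 split into $n-1$ unit identities that all report $p$, with total payoff $Y$. The profit is then at least
$$\frac{2\kappa(n-1)(n-2)}{n^2}\Delta(p,q)\ge\frac{4\kappa}9\Delta(p,q).$$
Individual rationality for the identities gives $E_pY\ge0$. Individual rationality for agent 2 gives $E_qY\le-\frac{4\kappa}9\Delta(p,q)$. Now apply sybilproofness to $E_{2p-q}Y=2E_pY-E_qY$. □

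The gains may be discontinuous, so we smooth them. Identify the affine hull of the simplex with $\mathbf R^{m-1}$, and a payoff vector with the affine function $r\mapsto E_r\Pi$.

Let $T(r)=Mr+b$ be a random affine map with a smooth compactly supported density. We require that all maps in its support send a bounded convex open neighborhood $O$ of the closed simplex into one compact subset of $\mathcal P$. Such a $T$ can be taken arbitrarily close to the identity, by perturbing a slight contraction toward the uniform distribution.

At reports $p,q\in O$, the *averaged mechanism* gives agent $i$ the affine function $r\mapsto\mathbb E_T[E_{Tr}\Pi_i(Tp,Tq)]$. It is weakly incentive compatible and individually rational, and the two functions have a nonpositive sum on $O$. Its gains are
$$\tilde U(p,q)=\mathbb E_TU(Tp,Tq),\qquad\tilde V(p,q)=\mathbb E_TV(Tp,Tq),$$
and they satisfy (3).

**LEMMA 4.3.** *The limit $Q(q,z)=\lim_{\varepsilon\downarrow0}\tilde U(q+\varepsilon z,q)/\varepsilon^2$ exists locally uniformly for $q\in O$ and $z\ne0$. It is smooth there and satisfies*
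$$\partial_{q_j}\partial_{z_k}Q=\partial_{q_k}\partial_{z_j}Q\quad\text{for all }j,k. \tag{4}$$
*Moreover, there is a transfer $\pi^\circ(p,q)$ from agent 2 to agent 1, weakly incentive compatible for both on $O$, whose gains are*
$$U^\circ(p,q)=\int_0^12(1-t)\,Q(q+tz,z)\,dt,\qquad V^\circ(p,q)=\int_0^12t\,Q(q+tz,z)\,dt,$$
*where $z=p-q$. These satisfy $U^\circ\le\tilde U$ and $V^\circ\le\tilde V$.*

The proof is in Appendix A.1. Its idea is that, by (3), total gain divided by squared distance is essentially monotone in the distance and so has a limit. The slack in the budget constraint must then vanish to second order.

### 4.2. The Converse

The next theorem applies to every norm, as well as to the Hellinger distance and the first and second Wasserstein distances.

**THEOREM 4.4.** *Let $\Omega$ be finite, and let $d$ be a metric on $\mathcal P$ with $d^2$ jointly convex. If some admissible mechanism earns $d^2$ at rate $\kappa>0$, then there is a bet $\pi$ such that $\mathcal M_\pi$ earns $d^2$ at rate $\kappa/1300$. If $d$ is invariant under relabeling, then $\mathcal M_\pi$ can be taken to have all seven properties.*

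PROOF. Apply Lemma 4.3 with wagers $2$ and $1$, so that $\tilde U\le1$ and $\tilde V\le2$. Incentive compatibility at the belief $e_\omega\in O$ gives
$$-2\le-V^\circ(p,e_\omega)\le\pi^\circ(p,q)(\omega)\le U^\circ(e_\omega,q)\le1.$$

The function $\tilde d(p,q)=(\mathbb E_T\,d(Tp,Tq)^2)^{1/2}$ satisfies the triangle inequality. Put $z=p-q$ and $q_k=q+kz/N$. By Cauchy–Schwarz and Lemma 4.2, for large $N$,
$$\tilde d(p,q)^2\le N\sum_{k=0}^{N-1}\tilde d(q_{k+1},q_k)^2\le\frac{9N}{4\kappa}\sum_{k=0}^{N-1}\tilde U\Big(q_k+\frac{2z}N,\,q_k\Big).$$
The right side tends to $\frac9\kappa\int_0^1Q(q+tz,z)\,dt$. Hence $U^\circ+V^\circ\ge\frac{2\kappa}9\tilde d^2$.

Now let $T$ tend to the identity. Since $d^2$ is convex, it is continuous on $\mathcal P^2$, and $\tilde d\to d$ pointwise. By Tychonoff's theorem, the transfers have a pointwise cluster point, which we again call $\pi^\circ$. It takes values in $[-2,1]$, is weakly incentive compatible for both agents, and has total gain at least $\frac{2\kappa}9d^2$. Define
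$$\pi(p,q)=\frac{\pi^\circ(p,q)-\pi^\circ(q,p)}{12}+\frac{\pi^m(p,q)}2.$$
This satisfies (B1). Its regret is at least $D^m(r,p)/2$, which gives (B2) and (B3). Its gain $U_\pi$ satisfies
$$U_\pi(p,q)+U_\pi(q,p)\ge\frac\kappa{27}\,d(p,q)^2.$$
If $d$ is invariant under relabeling, averaging $\pi$ over relabelings preserves these properties and makes it neutral.

It remains to bound $J$. Fix $r$, and let $p'=(p+r)/2$ and $q'=(q+r)/2$. Lemma 4.1 with $t=1$, applied to the bet itself, gives $U_\pi(r,p)\ge\frac\kappa{27}d(p',p)^2$, and likewise for $q$. Convexity gives $d(p',q')\le d(p,q)/\sqrt2$, so
$$d(p,p')+d(q,q')\ge(1-1/\sqrt2)\,d(p,q).$$
Therefore $J\ge\frac\kappa{54}(1-1/\sqrt2)^2d^2\ge\frac{\kappa}{650}d^2$. Theorem 3.2 completes the proof. □

### 4.3. Continuously Differentiable Mechanisms

Call a mechanism $C^1$ if its payoffs are continuously differentiable in the predictions. In this case the transfer of Lemma 4.3 comes from a scoring rule, and we obtain a bound at every profile near consensus.

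**THEOREM 4.5.** *Consider a $C^1$ admissible mechanism on a finite outcome space, and fix the wagers of $n\ge2$ agents. There are proper scoring rules with values in $[0,1]$, generated by functions that are $C^2$ on $\mathcal P$, whose divergences $D_i$ satisfy*
$$E_q[\text{profit}]\le2\sum_iw_iD_i(q,p_i)+o\Big(\max_i|p_i-q|^2\Big),$$
*locally uniformly in $q\in\mathcal P$. Agents with equal wagers have the same rule.*

PROOF. Call the linear part of $r\mapsto E_r\Pi_i$ the *position* of agent $i$. By incentive compatibility, it is the gradient of her gain in her own belief.

At a consensus profile $(q,\dots,q)$, the gains are nonnegative and have a nonpositive sum, so they vanish. They are then at a minimum, so the positions vanish too. Thus all payoffs are zero at consensus. Let $A_i(q)$ be the Hessian of agent $i$'s gain in her own belief at this profile.

Fix $i$ and merge her opponents into one agent with wager $W-w_i$, whom we treat as agent 1 of Section 4.1. His gain is at most $w_i$, and
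$$U(q+z,q)=\tfrac12z^\top A(q)z+o(|z|^2)$$
locally uniformly, with $A$ continuous and positive semidefinite. In Lemma 4.3 we therefore have $Q=\frac12z^\top\tilde A(q)z$, where $\tilde A(q)=\mathbb E_T[M^\top A(Tq)M]$.

Equation (4) says that $\partial_j\tilde A_{kl}=\partial_k\tilde A_{jl}$. So $\tilde A$ is the Hessian of a convex function, and the divergence of that function is $U^\circ\le w_i$. As $T$ tends to the identity, $\tilde A\to A$ locally uniformly on $\mathcal P$. Hence $A=w_i\nabla^2G_i$ for a convex $C^2$ function $G_i$ with divergence $D_i\le1$. Being bounded and convex, $G_i$ extends continuously to the simplex, and Section 2.3 supplies the scoring rule.

Next let $i$ report $q$ while her $n-1$ opponents all report $q+z$, with total payoff $Y$. Her payoff vanishes at every consensus, so her position is $-A_i(q)z+o(|z|)$. The sum of all payoffs is maximized at consensus, so it is $o(|z|)$. Consequently,
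$$E_{q+2z}Y=E_{q+z}Y+z^\top A_i(q)z+o(|z|^2).$$
Here $E_{q+z}Y\ge0$. By sybilproofness, the left side is at most $U(q+2z,q)=2z^\top A(q)z+o(|z|^2)$. Thus $A_i\preceq2w_i\nabla^2G_i$.

Finally, let $p_j=q+z_j$ for all $j$. By individual rationality,
$$-E_q\Pi_i(\mathbf p)\le E_q\Pi_i(q,\mathbf p_{-i})-E_q\Pi_i(\mathbf p).$$
The right side is the divergence, between $q$ and $p_i$, of agent $i$'s gain as a function of her belief. It equals $\frac12z_i^\top A_i(q)z_i+o(\max_j|z_j|^2)$, which is at most $2w_iD_i(q,p_i)+o(\max_j|z_j|^2)$. Summing over $i$ proves the theorem. □

For a binary question with $n\ge3$ unit wagers, let $q$ be the mean prediction. Formula (2) with the resulting scoring rule has profit $\frac{n-2}{n-1}\sum_iD(q,p_i)$ to leading order. Near consensus, then, the construction of Chen et al. matches any $C^1$ admissible mechanism within a factor of $2(n-1)/(n-2)$, if weakly proper rules are allowed. With many outcomes, the same theorem gives an obstruction.

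**COROLLARY 4.6.** *On $m$ outcomes, a $C^1$ admissible mechanism earns $\mathrm{TV}^2$ at rate at most $72/\lfloor\log_2m\rfloor$. A $C^1$ mechanism with all seven properties earns it at rate $1/(16\ln(m+1))$.*

PROOF. Suppose that the rate is $\kappa$. Apply Theorem 4.5 to three unit wagers at $(q+z,q,q)$. This gives $z^\top\nabla^2G(q)z\ge\frac{4\kappa}9\mathrm{TV}(q+z,q)^2$, and hence $D\ge\frac{2\kappa}9\mathrm{TV}^2$.

Let $L=\lfloor\log_2m\rfloor$. Partition the outcomes into nonempty blocks indexed by $\{0,1\}^L$, and spread probability evenly within each block. Draw $b_1,\dots,b_L$ independently and uniformly from $\{1/4,3/4\}$. Let $p^k$ be the product distribution whose first $k$ bits have means $b_1,\dots,b_k$ and whose other bits are fair.

The sequence $p^k$ is a martingale, and each step has total variation $1/4$. The divergences therefore telescope:
$$\frac{L\kappa}{72}\le\sum_{k=0}^{L-1}\mathbb E\,D(p^{k+1},p^k)=\mathbb E\,D(p^L,p^0)\le1.$$

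For the second claim, use $\mathcal M_{\pi^m}$. By (1), $J\ge\mathrm{TV}^2/(8\ln(m+1))$. The fee is $C^1$ by Danskin's theorem, since its minimizer over the closed simplex is unique. □

## 5. PROFIT THAT DOES NOT DEPEND ON THE NUMBER OF OUTCOMES

We now allow any outcome space. To avoid the obstruction of Corollary 4.6, we let the two predictions choose the event on which the agents bet.

### 5.1. Event Bets

Fix $c\in(-1,1)$ and let $\ell_c(t)=1+c(2t-1)$, which is positive on $[0,1]$. Given $p$ and $q$, let $\gamma=\gamma_c(p,q)>0$ solve
$$\gamma-1=c\,\|p-\gamma q\|_1. \tag{5}$$
The left side minus the right is negative at $0$ and has slope at least $1-|c|$. So the solution is unique and continuous in $c$. Define $\pi_c(p,q)$ as the average, over the two events $A=\{p>\gamma q\}$ and $A=\{p\ge\gamma q\}$, of
$$\int_{q(A)}^{p(A)}\frac{\mathbf 1_A-t}{\ell_c(t)^2}\,dt. \tag{6}$$
In words, the first agent buys shares of $A$ from the second at every price between their two probabilities for $A$.

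To compute her gain $U_c$, put $\lambda=\frac12\|p-\gamma q\|_1$. Then $\gamma=1+2c\lambda$ and $\int(p-\gamma q)_+=\lambda(1-c)$. It follows that every $\chi:\Omega\to[0,1]$ satisfies
$$E_p\chi-E_q\chi\le\lambda\,\ell_c(E_q\chi), \tag{7}$$
with equality exactly when $\chi=1$ on $\{p>\gamma q\}$ and $\chi=0$ on $\{p<\gamma q\}$.

Let $B_c(y,x)=\int_x^y(y-t)\ell_c(t)^{-2}dt$. For $y\ge x$, the substitution $t=x+u\ell_c(x)$ gives
$$B_c(y,x)=\int_0^\tau\frac{\tau-u}{(1+2cu)^2}\,du,\qquad\tau=\frac{y-x}{\ell_c(x)}.$$
This is a strictly increasing function of $\tau$ alone. By (7), the events in (6) are therefore the best possible:
$$U_c(p,q)=\max\{B_c(E_p\chi,E_q\chi):0\le\chi\le1,\ E_p\chi\ge E_q\chi\}. \tag{8}$$
In particular, $U_0=\mathrm{TV}^2/2$.

**LEMMA 5.1.** *Let $\rho$ be a symmetric measure on $(-1,1)$ with full support and $\int(1-c^2)^{-1}d\rho\le1$. Then $\pi_\rho=\int\pi_c\,d\rho(c)$ is a neutral bet on every outcome space.*

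The proof is in Appendix A.2.

**THEOREM 5.2.** *For every $\varepsilon\in(0,1)$ and every outcome space, there is a mechanism with all seven properties whose profit is independent of the outcome and at least*
$$\frac{1-\varepsilon}{2}\sum_i\frac{w_i}W\inf_r\sum_{j\ne i}w_j\mathrm{TV}(r,p_j)^2.$$
*It earns $\mathrm{TV}^2$ at rate $(1-\varepsilon)/8$. No constant greater than $1$ can replace $(1-\varepsilon)/2$ on all finite outcome spaces.*

PROOF. Let $\rho$ have an atom of mass $1-\varepsilon$ at $0$, together with the density $\frac\varepsilon2(1-c^2)$. Then $U\ge(1-\varepsilon)\mathrm{TV}^2/2$ and $J\ge(1-\varepsilon)\mathrm{TV}^2/4$. Apply Theorem 3.2.

For the last claim, take $n$ unit wagers with predictions approaching distinct point masses. The sum over $i$ approaches $(n-2)^2/(n-1)$, while the profit is at most $n$. □

### 5.2. Which Measures of Disagreement Can Be Earned?

Squared total variation is very small when agents disagree about rare events. For probabilities $\theta$ and $2\theta$ it is $\theta^2$, while the squared Hellinger distance has order $\theta$. We now determine how much of this gap the center can recover.

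Let $g:[0,1]\to[0,1]$ be convex, with $g(0)=0$, $g(1)=1$, and $g(\delta)/\delta^2$ nonincreasing. Such a $g$ is continuous and increasing. Define the divergence
$$I_g(p,q)=\int(p+q)\,g\Big(\frac{|p-q|}{p+q}\Big).$$
Let $\varphi:[0,\infty)\to[0,\infty)$ be bounded and nondecreasing, with $\varphi(0)=0$, and put
$$a(t)=\sup_{0<\delta\le1}\frac{\varphi(t\,g(\delta))}{t\,\delta^2}.$$

**THEOREM 5.3.** *For $g$ and $\varphi$ as above, the following are equivalent.*

1. *Some admissible mechanism for a binary question earns $\varphi(I_g)$ at a positive rate.*
2. $\int_0^1a(t)\,dt/t<\infty$.
3. *There is a $\kappa>0$ such that, on every outcome space, a mechanism with all seven properties earns $\varphi(I_g)$ at rate $\kappa$.*

PROOF. We first record two facts about $a$.

It is nondecreasing. Indeed, given $t'>t$ and $\delta$, choose $\delta'\le\delta$ with $t'g(\delta')=tg(\delta)$. Then $t'\delta'^2\le t\delta^2$, because $g(\delta)/\delta^2$ is nonincreasing.

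It is also finite everywhere if it is finite anywhere. Let $K\ge1$. Convexity gives $Kg(\delta)\le g(K\delta)$ for $\delta\le1/K$. Treating $\delta>1/K$ separately, we obtain $a(Kt)\le K\max\{a(t),\sup\varphi/t\}$.

Clearly 3 implies 1.

*1 implies 2.* Identify a prediction with the probability of one outcome. Consider two agents with wagers $2$ and $1$, and write $\kappa'=4\kappa/9$.

Fix $\theta\le1/8$ and $\delta\in(0,1]$. Divide $[\theta,2\theta]$ into $N=\lceil1/\delta\rceil\le2/\delta$ intervals of length $h$. For each such interval $[x,x+h]$,
$$I_g(x+h/2,\,x+h)\ge2\theta\,g\Big(\frac1{8N}\Big)\ge2\theta\,g\Big(\frac\delta{16}\Big)\ge\frac{\theta g(\delta)}{128}.$$
Lemma 4.2 gives $U(x,x+h)\ge\kappa'\varphi(\theta g(\delta)/128)$.

Let $\sigma_l$ be the minimum of $U(x,y)$ plus the minimum of $V(x,y)$, over grid points with $y-x=lh$. Lemma 4.1 with $t=1/l$ gives $\sigma_{l+1}\ge(1+2/l)\sigma_l$. Hence $S(\theta,2\theta)=\sigma_N\ge N^2\sigma_1/2$. Taking the supremum over $\delta$,
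$$\frac{S(\theta,2\theta)}{\theta}\ge\frac{\kappa'}{256}\,a\Big(\frac\theta{128}\Big). \tag{9}$$

Next we add these quantities across scales. For $0<\epsilon\le\theta/2$, the first inequality of (3) gives $U(\epsilon,2\theta)\ge S(\theta,2\theta)/2$. The second then gives
$$\frac{V(\epsilon,4\theta)}{4\theta-\epsilon}-\frac{V(\epsilon,2\theta)}{2\theta-\epsilon}\ge\frac{U(\epsilon,2\theta)}{4\theta}\ge\frac{S(\theta,2\theta)}{8\theta}.$$
Sum over $\theta=2^{-3},\dots,2^{-K}$, with $\epsilon=2^{-K-1}$. The left side telescopes to at most $V(\epsilon,1/2)/(1/2-\epsilon)\le8$. By (9), $\sum_{k\ge10}a(2^{-k})<\infty$. The two facts about $a$ now give condition 2.

*2 implies 3.* Let $\rho$ have density $\eta\,[a(8\sqrt{1-|c|})+1-c^2]$. We have
$$\int_0^1a(8\sqrt t)\,\frac{dt}t=2\int_0^8a(t)\,\frac{dt}t<\infty,$$
so Lemma 5.1 applies for some $\eta>0$ that does not depend on $\Omega$.

Fix $p\ne q$. Let $\delta(t)$, for $0<t<2$, be the decreasing rearrangement of $|p-q|/(p+q)$ under the measure $p+q$. We bound both $J$ and $\varphi(I_g)$ in terms of this function.

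Fix $t\in(0,1)$ and $c=1-t$. The set on which $|p-q|/(p+q)\ge\delta(t)$ has mass at least $t$, and $p-q$ has a constant sign on at least half of it. Scaling the indicator of that part gives a $\chi$ for which $x=E_p\chi$ and $y=E_q\chi$ satisfy
$$x+y=t/2,\qquad|x-y|\ge t\,\delta(t)/2.$$

For any belief $r$, put $\zeta=E_r\chi$. Since $B_c(\zeta,x)=B_{-c}(1-\zeta,1-x)$, applying (8) to $\chi$ or to $1-\chi$ gives
$$U_c(r,p)+U_{-c}(r,p)\ge B_c(\zeta,x).$$
The same holds with $q$ and $y$. The sum $B_c(\zeta,x)+B_c(\zeta,y)$ is smallest for some $\zeta$ between $x$ and $y$, and $\ell_c\le2t$ on that interval. The sum is thus at least $(x-y)^2/(16t^2)\ge\delta(t)^2/64$. Integrating over $c$,
$$J(p,q)\ge\frac\eta{64}\int_0^1a(8\sqrt t)\,\delta(t)^2\,dt. \tag{10}$$

Now write $I=I_g(p,q)=\int_0^2g(\delta(t))\,dt$. The interval $(0,1)$ contributes at least $I/2$. Let $E$ be the set of $t\in(0,1)$ with $g(\delta(t))\ge I/(8\sqrt t)$. The rest of $(0,1)$ contributes at most $I/4$, so $\int_Eg(\delta(t))\,dt\ge I/4$.

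For $t\in E$, put $\tau=I/g(\delta(t))\le8\sqrt t$. The definition of $a$ gives $\varphi(I)\le a(\tau)\tau\delta(t)^2$, and therefore
$$\varphi(I)\,g(\delta(t))\le I\,a(8\sqrt t)\,\delta(t)^2.$$
Integrating over $E$ and using (10) gives $J\ge\eta\,\varphi(I)/256$. Theorem 3.2 gives condition 3. □

Replacing $\varphi(t)$ by $\varphi(Kt)$ replaces $a(t)$ by $Ka(Kt)$, which does not affect condition 2. The theorem therefore also holds for any divergence within constant factors of $I_g$. Two cases are of particular interest.

- For $g(\delta)=\delta$, we have $I_g=2\,\mathrm{TV}$, and the condition is $\varphi(t)=O(t^2)$. The exponent in Theorem 5.2 cannot be lowered.
- For $g(\delta)=\delta^2$, the divergence $I_g$ is within constant factors of the squared Hellinger distance and the Jensen–Shannon divergence. Here $a(t)=\sup_{u\le t}\varphi(u)/u$. If $\varphi(t)=t/\log^\beta(1/t)$ near zero, the condition holds exactly when $\beta>1$.

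## 6. CONCLUSION

For guarantees given by the convex square of a metric, removing arbitrage from pairwise bets earns a constant fraction of what any admissible mechanism can earn. The reliance on a fixed scoring rule, however, is costly. It loses a factor of order $\log m$ for total variation, as does every continuously differentiable design. Bets on events chosen by the predictions avoid this loss and attain, up to a constant, every feasible guarantee of the form considered in Theorem 5.3.

We have not optimized the constants, and we have not treated predictions that assign zero probability to an outcome. A description of all mechanisms with the seven properties also remains open.

## A. MISSING PROOFS

### A.1. Missing Proof in Section 4

PROOF OF LEMMA 4.3.

*Step 1: Gains are at most quadratic on average.* Let $K\subset\mathcal P$ be compact, and let $z\ne0$ be small. Put
$$K_l=\bigcup_{j=0}^{l-1}(K-jz),\qquad\sigma_l=\int_{K_l}S(q+lz,q)\,dq.$$
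Apply (3) to the pair $(q+lz,q)$ with $t=1/l$, and integrate over $q\in K_l$. Both $q$ and $q-z$ lie in $K_{l+1}$, and gains are nonnegative, so $\sigma_{l+1}\ge(1+2/l)\sigma_l$.

Hence $\sigma_N\ge N^2\sigma_1/2$ as long as $N|z|$ is less than the distance from $K$ to the boundary. Since $S$ is bounded,
$$\int_KS(q+z,q)\,dq=O(|z|^2). \tag{11}$$

*Step 2: Compactness.* Define
$$u(q,z)=\tilde U(q+z,q),\qquad v(q,z)=\tilde V(q,q-z).$$
Let $u_\varepsilon(q,z)=u(q,\varepsilon z)/\varepsilon^2$, and define $v_\varepsilon$ in the same way. These functions are convex in $z$ by incentive compatibility. Below, $\nabla$ denotes the gradient in the second argument.

Let $\psi(M,b)$ be the density of $T$. Near any $z_0\ne0$, write $z=Lz_0$ with $L=L(z)$ invertible and smooth in $z$. Substituting $x=Mq+b$ and $M'=ML$ gives
$$u_\varepsilon(q,z)=\iint\frac{\psi(M'L^{-1},\,x-M'L^{-1}q)}{|\det L|^{m-1}}\cdot\frac{U(x+\varepsilon M'z_0,\,x)}{\varepsilon^2}\,dx\,dM'.$$
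All derivatives in $(q,z)$ fall on the first factor, which does not depend on $\varepsilon$. By (11), the integral of the second factor over the relevant compact set stays bounded as $\varepsilon\to0$.

The same holds for $v_\varepsilon$. Thus $\tilde U$ and $\tilde V$ are smooth off the diagonal, and $u_\varepsilon$, $v_\varepsilon$, and all their derivatives are locally bounded on $O\times\{z\ne0\}$, uniformly in small $\varepsilon$. In particular, $u$, $v$, $\partial_qu$, and $\partial_qv$ are $O(|z|^2)$.

*Step 3: The limit.* Differentiating (3) at $t=0$ gives
$$z\cdot\nabla u(q,z)\ge u(q,z)+v(q+z,z),\qquad z\cdot\nabla v(q,z)\ge u(q-z,z)+v(q,z). \tag{12}$$
Both right sides equal $(u+v)(q,z)+O(|z|^3)$. For fixed $(q,z)$, the derivative of $u_\varepsilon+v_\varepsilon$ in $\varepsilon$ is therefore bounded below. So this nonnegative quantity converges as $\varepsilon\downarrow0$. Call its limit $2Q$. It is positively homogeneous of degree two in $z$.

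By Step 2, every sequence $\varepsilon\to0$ has a subsequence along which $u_\varepsilon\to u_0$ and $v_\varepsilon\to v_0$, locally uniformly with all derivatives. By (12), both $z\cdot\nabla u_0$ and $z\cdot\nabla v_0$ are at least $2Q$. Their sum is $4Q$, so both equal $2Q$. Integrating along rays gives $u_0=v_0=Q$.

Hence $u_\varepsilon$ and $v_\varepsilon$ both converge to $Q$ with all derivatives. The function $Q$ is smooth for $z\ne0$, nonnegative, and convex in $z$.

*Step 4: Equation (4).* At reports $(q+\varepsilon z,q)$, let $R$ be the sum of the two agents' affine payoff functions. Each is a tangent plane of the corresponding gain, so
$$R(q)=\varepsilon^2\big[u_\varepsilon(q,z)-z\cdot\nabla u_\varepsilon(q,z)+v_\varepsilon(q+\varepsilon z,z)\big]=o(\varepsilon^2).$$
Since $R\le0$ on a fixed ball around $q$, its slope is also $o(\varepsilon^2)$. That slope is $\varepsilon[\nabla u_\varepsilon(q,z)-\nabla v_\varepsilon(q+\varepsilon z,z)]$. Consequently,
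$$\frac{\nabla(u_\varepsilon-v_\varepsilon)(q,z)}{\varepsilon}\longrightarrow(z\cdot\partial_q)\nabla Q(q,z)$$
locally uniformly. The left side is a gradient field in $z$, so the right side has zero curl. The components of that curl are $\partial_{q_j}\partial_{z_k}Q-\partial_{q_k}\partial_{z_j}Q$, which proves (4).

*Step 5: The transfer.* Let $\pi^\circ(q,q)=0$. For $z=p-q\ne0$, put $q_t=q+tz$, and let $\pi^\circ(p,q)$ be the affine function
$$r\longmapsto\int_0^1\nabla Q(q_t,z)\cdot(r-q_t)\,dt.$$
Euler's identity shows that its gains are $U^\circ$ and $V^\circ$. Its slope is $\xi=\int_0^1\nabla Q(q_t,z)\,dt$.

By (4) and homogeneity,
$$(z\cdot\partial_q)\nabla Q=2\,\partial_qQ,\qquad(z\cdot\partial_q)\nabla^2Q=\partial_q\nabla Q.$$
Evaluate all terms at $(q_t,z)$. The first identity and an integration by parts give
$$\partial_pU^\circ=\int_0^1\Big[t(1-t)\frac{d}{dt}\nabla Q+2(1-t)\nabla Q\Big]dt=\xi.$$
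The second identity gives
$$\partial_p\xi=\int_0^1\frac d{dt}\big[t\,\nabla^2Q\big]\,dt=\nabla^2Q(p,z)\succeq0.$$
Also $\xi\to0$ as $p\to q$. Thus $U^\circ(\cdot,q)$ is $C^1$ and convex, and $\pi^\circ(p,q)$ is its tangent plane at $p$. This is weak incentive compatibility for agent 1. The same argument with $Q(q,-z)$ applies to agent 2.

*Step 6: Comparison.* Parametrize a compact segment in $O$ affinely, with agent 2 at $x$ and agent 1 at $y>x$. By (3), the pair $(U,V)=(\tilde U,\tilde V)$ satisfies
$$\partial_yU\ge\frac{U+V}{y-x},\qquad-\partial_xV\ge\frac{U+V}{y-x}. \tag{13}$$
The pairs $(U^\circ,V^\circ)$ and $((y-x)^2,(y-x)^2)$ satisfy (13) with equality. So for $\epsilon>0$, the functions
$$\hat U=\tilde U-U^\circ+\epsilon(y-x)^2,\qquad\hat V=\tilde V-V^\circ+\epsilon(y-x)^2$$
also satisfy (13). By Step 3, both are positive when $y-x$ is sufficiently small.

Suppose that one of them is ever nonpositive, and choose such a pair with $y-x$ least. Both functions are positive on all shorter pairs. By (13), $\hat U$ increases as agent 1 moves from $x$ to $y$, and $\hat V$ increases as agent 2 moves from $y$ to $x$. Both are then positive at the chosen pair, a contradiction. Letting $\epsilon\to0$ completes the proof. □

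### A.2. Missing Proof in Section 5

PROOF OF LEMMA 5.1. The construction is unaffected by relabeling, so we need only check (B1)–(B3).

*(B1).* Dividing (5) by $-\gamma$ shows that $\gamma_{-c}(q,p)=1/\gamma_c(p,q)$. The events used by $\pi_{-c}(q,p)$ are thus the complements of those used by $\pi_c(p,q)$. The substitution $t\mapsto1-t$ in (6) gives $\pi_{-c}(q,p)=-\pi_c(p,q)$. Since $\rho$ is symmetric, $\pi_\rho$ is antisymmetric.

Let $b_c=\int_0^1t\,\ell_c(t)^{-2}dt$. Then $-b_c\le\pi_c\le b_{-c}$ and $b_c+b_{-c}=1/(1-c^2)$. Hence $|\pi_\rho|\le1/2$.

For the remaining conditions, first suppose that the report $p$ equals $q$. The payoff is then zero, and $U_c(r,q)>0$ for $r\ne q$ by (8), so both conditions hold.

Now let $p\ne q$, and let $A$ be either event in (6). Write $x=q(A)$, $y=p(A)$, and $\zeta=r(A)$. We have $x<y$ by (7). By (8), the amount by which $U_c(r,q)$ exceeds the expectation of (6) under $r$ is at least
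$$\int_{\max(\zeta,x)}^{y}\frac{t-\zeta}{\ell_c(t)^2}\,dt. \tag{14}$$
This is a continuous nonnegative function of $\zeta\in[0,1]$ that vanishes only at $\zeta=y$. In particular, the regret of every $\pi_c$ is nonnegative.

*(B3).* Suppose that the regret of $\pi_\rho$ tends to zero along $r_k$. Every subsequence has a further subsequence along which the regret of $\pi_c$ tends to zero for $\rho$-almost every $c$. For such $c$, (14) gives $r_k(A)\to p(A)$ for both events, and so $E_{r_k}\pi_c\to E_p\pi_c$. Dominated convergence gives (B3).

*(B2).* Suppose that the regret at $r$ is zero. Since $\rho$ has full support, the regret of $\pi_c$ is zero for a dense set $C$ of values of $c$. For $c\in C$, the event $A=\{p>\gamma_c(p,q)\,q\}$ satisfies $r(A)=p(A)$ and attains the maximum in (8) for $(r,q)$.

By (7), the pairs $(p,q)$ and $(r,q)$ then have the same $\lambda$, and hence the same threshold $\gamma_c$. By continuity, their thresholds agree for all $c$. The equality condition in (7) also shows that $\{p<\gamma_cq<r\}$ is null for every $c\in C$.

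If $r\ne p$, there is a positive $\gamma\ne1$ for which $\{p<\gamma q<r\}$ is not null, and the same is true for all nearby values of $\gamma$. Take $f=r$ if $\gamma>1$ and $f=p$ if $\gamma<1$. In both cases $f-\gamma q$ takes both signs. Therefore
$$c=\frac{\gamma-1}{\|f-\gamma q\|_1}$$
lies in $(-1,1)$, and $\gamma_c=\gamma$ by (5). A nearby element of $C$ gives a contradiction. Hence $r=p$. □
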